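\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,vlined,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Attainable Benchmarks and Minimax Optimal Augmented Lagrangian Methods for Time-varying Constrained Online Convex Optimization}
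\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies online convex optimization with time-varying losses and constraints, and asks against which comparators sublinear regret and sublinear constraint violation can be obtained together. This is known to be possible for comparators that are feasible in every round, and impossible for those that are feasible only on average. We settle the question for every rule that assigns a set of fixed comparators to a constraint sequence. For horizon $T$ and feedback delay $\tau$, the minimax value of regret plus violation equals, up to an additive $39\sqrt{(\tau+1)T}$, the largest expected violation of a martingale that ends at a comparator. The bound is achieved by a model-based augmented Lagrangian method that minimizes jointly over the decision and the multiplier. We deduce that a benchmark is attainable if and only if its comparators can be spliced in time with sublinear violation. For benchmarks that are invariant under time dilation, the rate is either $\widetilde\cO(\sqrt{(\tau+1)T})$ or linear. Among those that also ignore the order of the rounds, the round-wise benchmark has no attainable enlargement. Slater's condition is not needed.
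\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{nline} convex optimization (OCO) is a standard model of sequential decisions in learning, networking and control. In each of $T$ rounds a player commits to a decision, and only afterwards learns the loss and constraint functions of that round. The player is judged by the \textit{constraint violation} and by the \textit{regret} against the best fixed decision in a comparator set. When the constraints vary with time, there is no canonical choice of this set. We call the rule that selects it the \textit{benchmark}.

For time-invariant constraints the comparator set is the feasible set, and $\cO(\sqrt T)$ regret is classical \cite{Zi2003,MJY2012}. For time-varying constraints, most work uses the \textit{round-wise} benchmark, whose comparators satisfy the constraints of every round. Under Slater's condition, $\cO(\sqrt T)$ regret and violation were obtained in \cite{NY2017}. Liu, Xiao and Zhang \cite{LXZ2022} reached the same bounds with model-based augmented Lagrangian methods, and also treated the delayed feedback of \cite{CZP2021}. Slater's condition was removed at the price of a factor $\log T$ in the violation in \cite{SV2024}, and for stochastic constraints in \cite{YLL2026}.

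The round-wise benchmark holds the comparator to a stricter standard than the player. As noted in \cite[Remark 1]{LXZ2022}, one would prefer the \textit{long-term} benchmark, whose comparators only satisfy the sum of the constraints, but a counterexample in \cite{MTY2009} rules it out. Several intermediate benchmarks have therefore been proposed. Comparators that are feasible on windows of length $o(T)$ were handled in \cite{LDPSM2019}. For additively perturbed constraints, \cite{VILT2019} used a set that depends on the multipliers of the algorithm. For resource constraints, \cite{SCMGK2025} competed with strategies that follow a given spending plan. The papers \cite{BLMSX2025,BLMSX2026} competed with strategies whose spending is close to uniform pacing, with a matching threshold within that family. Other works weaken the target value instead \cite{MTY2009,CCMRG2022}. Each of these results concerns one family of benchmarks. To our knowledge, no necessary and sufficient condition for the attainability of a general benchmark has been given.

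The aim of this paper is to give such a condition, together with the optimal rate. Our tool is a feature of the augmented Lagrangian \cite{Ro1976} that is not used in \cite{LXZ2022}: the term $\|[\lambda+\sigma g(x)]_+\|^2$ is \textit{jointly} convex in $(x,\lambda)$, whereas $\ip{\lambda}{g(x)}$ is not. It turns out that the price of a benchmark is the price of making the cumulative Lagrangian jointly convex. The contributions are the following.
\begin{itemize}
\item For every benchmark and every class of convex constraints, we identify the minimax value of regret plus violation up to an additive $39\sqrt{(\tau+1)T}$, and give an augmented Lagrangian method that achieves it (Theorem \ref{th:main}). If violation is measured on all intervals, or without cancellation, the method has regret $\cO(\sqrt{(\tau+1)T})$ and a separate violation bound that loses only a logarithmic factor (Theorem \ref{th:separate}).
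\item We prove that a benchmark is attainable if and only if it passes a deterministic splicing test. Equivalently, its comparators obey causal budgets on windows of length $o(T)$ (Theorem \ref{th:splice}). Thus windows and spending plans, once the plans may adapt to the past, account for all attainable benchmarks.
\item For dilation-invariant benchmarks we prove that the rate is either $\widetilde\cO(\sqrt{(\tau+1)T})$ or linear. Moreover, for any family of feasible constraint functions, every dilation- and permutation-invariant enlargement of the round-wise benchmark has linear rate (Theorem \ref{th:dichotomy}). The long-term benchmark is one such enlargement.
\end{itemize}

Several ideas are borrowed. Martingale descriptions of minimax regret go back to \cite{AABR2009}, and algorithms were derived from extremal martingale problems in \cite{SST2011,FRS2018}. Convexification by gradual revelation comes from \cite{AM1995}. Our entropic proximal term is a dual form of the exponential potential in \cite{SV2024}. The splicing test resembles stability under pasting in the theory of risk measures \cite{De2006}.

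Section \ref{sec:method} presents the problem, the method and the minimax theorems, which are proved in Section \ref{sec:analysis}. Section \ref{sec:attain} characterizes the attainable benchmarks. Section \ref{sec:examples} works out two examples, and Section \ref{sec:conclude} concludes.

\section{Augmented Lagrangian Methods for Constrained OCO with a General Benchmark}\label{sec:method}
\subsection{Problem Statement}
In round $t\in[T]:=\{0,\ldots,T-1\}$ the player submits $x_t\in\cC$. The functions $f_t:\cC\to\R$ and $g_t=(g_t^{(1)},\ldots,g_t^{(p)}):\cC\to\R^p$ are revealed at the end of round $t+\tau$. We write $\ell:=\tau+1$ and suppose that $\ell\le T$. Vector inequalities are componentwise, $\|\cdot\|$ is the Euclidean norm, and $\log$ is the natural logarithm. The usual boundedness conditions are normalized as follows.

\begin{assumption}\label{as:basic}
The set $\cC$ is a nonempty closed convex subset of the unit ball of $\R^d$. All $f_t$ and $g_t^{(i)}$ are convex and $1$-Lipschitz on $\cC$, and $|g_t^{(i)}|\le1$ on $\cC$.
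\end{assumption}

\begin{definition}
A \emph{benchmark} is a nonempty set $\cS$ of pairs $(g,u)$, where $g=(g_t)_{t\in[T]}$ is a constraint sequence and $u\in\cC$. An \emph{instance} consists of a pair $(g,u)\in\cS$ and an arbitrary loss sequence.
\end{definition}

Thus $\cS$ specifies both the constraint sequences that may occur and the comparators for each of them. The player knows $\cS$, $T$ and $\tau$, but not the instance. No convexity of $\cS$ is assumed. The round-wise and long-term benchmarks are
\[
\cS^*=\{(g,u):g_t(u)\le0\ \text{for all }t\},\qquad
\cS^\#=\Big\{(g,u):\sum_t g_t(u)\le0\Big\}.
\]
On an instance, the performance is measured by
\[
\Reg:=\sum_{t=0}^{T-1}[f_t(x_t)-f_t(u)],\qquad
\Vio(x):=\max_{1\le i\le p}\sum_{t=0}^{T-1}g_t^{(i)}(x_t).
\]
For an allowance $V\ge0$, the minimax value is
\[
\Val(V):=\inf_{\text{players}}\ \sup_{\text{instances}}\ \E\big[\Reg+[\Vio(x)-V]_+\big],
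\]
where players may randomize. We compare it with a quantity that involves neither losses nor players.

\begin{definition}
A \emph{scheme} is a random pair $(g,u)\in\cS$ on a finite probability space, together with a filtration $\cF_0\subseteq\cdots\subseteq\cF_{T-1}$ such that $g_t$ is $\cF_t$-measurable. Its martingale is $m_t:=\E[u\,|\,\cF_t]$. The \emph{martingale violation} of $\cS$ is
\begin{equation}\label{eq:M}
\cM(V):=\sup_{\text{schemes}}\E\,[\Vio(m)-V]_+ .
\end{equation}
\end{definition}

For example, $\cM(0)=0$ for $\cS^*$, because $g_t(m_t)\le\E[g_t(u)\,|\,\cF_t]\le0$.

\subsection{Algorithm Development}
As in \cite{LXZ2022}, the losses enter the method only through models.

\begin{assumption}\label{as:model}
The model $F_t$ is convex and $1$-Lipschitz on $\cC$, with $F_t\le f_t$ and $F_t(x_t)=f_t(x_t)$.
\end{assumption}

One may take $f_t$ itself, or its linearization with a subgradient of norm at most $1$. Assumptions \ref{as:basic} and \ref{as:model} hold throughout the paper.

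Fix $\Lambda\ge1$ and let $\cK:=\{\lambda\in\R^p:\lambda\ge0,\ \|\lambda\|_1\le\Lambda\}$. We replace the cumulative Lagrangian term $\ip{\lambda}{\sum_{s<t}g_s(x)}$ by a jointly convex function.

\begin{definition}\label{def:aug}
An \emph{augmentation} with allowance $V$ and cost $\kappa$ is a family of lower semicontinuous convex functions $A_t:\cC\times\cK\to\R\cup\{+\infty\}$, $0\le t\le T$, where $A_t$ depends only on $g_0,\ldots,g_{t-1}$, such that for all $(g,u)\in\cS$, $x\in\cC$ and $\lambda\in\cK$:
\begin{itemize}
\item[(i)] $A_0(x,\lambda)\ge-\kappa$;
\item[(ii)] $A_{t+1}(x,\lambda)\ge A_t(x,\lambda)+\ip{\lambda}{g_t(x)}$ for $t\in[T]$;
\item[(iii)] $A_T(u,\lambda)\le V\|\lambda\|_1$.
\end{itemize}
\end{definition}

For $\cS^\#$, the ordinary Lagrangian term satisfies (i)--(iii) with $\kappa=V=0$. It lacks only joint convexity.

To handle the delay, we divide the rounds into $N:=\lceil T/\ell\rceil$ batches with endpoints $t_k:=\min\{k\ell,T\}$. The augmented Lagrangian of the first $k$ batches is
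\[
\cL_k(x,\lambda):=\sum_{s<t_k}F_s(x)+A_{t_k}(x,\lambda)-\sum_{s<t_k}\ip{\lambda}{g_s(x_s)}+k\beta\|\lambda\|_1 ,
\]
and the proximal term is
\begin{equation}\label{eq:rho}
\rho(x,\lambda):=r\|x\|^2+18\,r\log r,\qquad r:=1+\sum_{i=1}^p\lambda^{(i)} .
\end{equation}
The function $\rho$ is nonnegative on $\cC\times\cK$, and it is convex by Lemma \ref{lem:bregman} in the appendix. The method minimizes over both variables:
\begin{equation}\label{eq:step}
(w_k,\lambda_k)\in\argmin_{(x,\lambda)\in\cC\times\cK}\{\cL_k(x,\lambda)+\alpha\rho(x,\lambda)\}.
\end{equation}
This is a convex program. It has a solution, since the domain is compact and the objective is lower semicontinuous and, by (ii) and (iii), finite at $(u,0)$.

\begin{algorithm2e}[htp]
\caption{Jointly minimized augmented Lagrangian method}\label{alg}
Initialization: Choose an augmentation. Set $\alpha=\sqrt{\ell T}$ and $\beta=3\ell^2/\alpha$. Compute $w_0$ by \eqref{eq:step} and set $w_{-1}=w_0$.\\
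\For{$k=0,1,\ldots,N-1$}{
If $k\ge2$, compute $w_{k-1}$ by \eqref{eq:step}.\\
Submit $x_t=w_{k-1}$ for $t_k\le t<t_{k+1}$, and collect the feedback that arrives.
}
\end{algorithm2e}

The point $w_{k-1}$ uses only the rounds before $t_k-\ell$, so the required feedback is available at time $t_k$. We now state the minimax theorems.

\begin{theorem}\label{th:main}
For every benchmark and every $V\ge0$,
\[
\cM(V)\le\Val(V)\le\cM(V)+39\sqrt{\ell T}.
\]
Algorithm \ref{alg}, with $\Lambda=1$ and a suitable augmentation, meets the upper bound on every instance. The lower bound holds with linear losses, even for players who see $f_t$ and $g_t$ before choosing $x_t$.
\end{theorem}

A bound on the sum allows negative regret to pay for violation. For two common stronger measures of violation, the two quantities can be bounded separately. Let $\cI$ be either the family of all intervals of $[T]$ or the family of all subsets of $[T]$, in both cases including the empty set. Put
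\[
\Vio_\cI(x):=\max_{i}\max_{I\in\cI}\sum_{t\in I}g_t^{(i)}(x_t),\qquad
\cM_\cI:=\sup_{\text{schemes}}\E\,\Vio_\cI(m).
\]
The first family gives the largest backlog. The second gives the violation without cancellation, $\max_i\sum_t[g_t^{(i)}(x_t)]_+$.

\begin{theorem}\label{th:separate}
For every benchmark, Algorithm \ref{alg} with $\Lambda=T$ and a suitable augmentation satisfies, on every instance,
\[
\Reg\le1+7\sqrt{\ell T},\qquad
\Vio_\cI(x)\le2\cM_\cI\log T+\big(17+36\log(1+T)\big)\sqrt{\ell T}.
\]
For every player, the supremum of $\E[\Reg+\Vio_\cI(x)]$ over all instances is at least $\cM_\cI$.
\end{theorem}

\begin{remark}
The constants do not depend on $d$ or $p$. The delay does not appear in $\cM$, so the price of the benchmark and the price of the delay add up and do not multiply. A term of order $\sqrt{\ell T}$ is needed in general, even without constraints \cite{WO2002}.
\end{remark}

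\begin{remark}
If every comparator satisfies $\sum_t\max_i[g^{(i)}_t(u)]_+\le B$, then Jensen's inequality gives $\cM_\cI\le B$. For $\tau=0$, Theorem \ref{th:separate} then recovers the regret $\cO(\sqrt T)$ and violation $\cO((B+\sqrt T)\log T)$ known from \cite{SV2024} for $B=0$ and from \cite{SMS2025} for general $B$.
\end{remark}

\subsection{Examples of Augmentation}\label{subsec:budget}
The augmentation that proves Theorem \ref{th:main} need not be easy to compute. Explicit ones are available when the comparators obey budgets. For $1\le n\le T$, put $s_j:=\lfloor jT/n\rfloor$ and consider the blocks $B_j:=\{s_{j-1},\ldots,s_j-1\}$, $j=1,\ldots,n$.

\begin{definition}
An \emph{$n$-block budget rule with total $V\ge0$} consists of vectors $c_j(g)\in\R^p$, where $c_j(g)$ depends only on $(g_t)_{t<s_j}$, such that for all $(g,u)\in\cS$,
\[
\sum_{t\in B_j}g_t(u)\le c_j(g)\quad(1\le j\le n),\qquad \sum_{j=1}^nc_j(g)\le V\mathbf 1 .
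\]
\end{definition}

Given such a rule, let $X_j$ be the closed convex set of all $x\in\cC$ that satisfy the first $j$ budgets.

\textit{Linear Augmentation.} If $n=T$, let $A_t(x,\lambda)=\ip{\lambda}{c_1+\cdots+c_t}$ for $x\in X_t$, and $A_t=+\infty$ otherwise. This is an augmentation with allowance $V$ and cost $0$.

\textit{Quadratic Augmentation.} For general $n$, let $\sigma:=\sqrt p\,\lceil T/n\rceil$. Given $t$, let $j$ be the largest index with $s_j\le t$, and put
\[
P_t(x):=c_1+\cdots+c_j+\sum_{s_j\le s<t}g_s(x).
\]
Let $A_t=+\infty$ for $x\notin X_j$, and otherwise
\begin{equation}\label{eq:quad}
A_t(x,\lambda):=\ip{\lambda}{P_t(x)}+\frac\sigma2\Big(\Lambda\|x\|^2+\frac{\|\lambda\|^2}{\Lambda}-2\Lambda\Big).
\end{equation}
Conditions (i) and (iii) hold with allowance $V$ and cost $\sigma\Lambda$. Condition (ii) is an equality inside a block, and follows from the budget at the end of a block.

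To check convexity, let $(x_\theta,\lambda_\theta)=(1-\theta)(x,\lambda)+\theta(x',\lambda')$. Since $\lambda_\theta\ge0$ and $P_t$ is $\sigma$-Lipschitz with convex components,
\[
\ip{\lambda_\theta}{P_t(x_\theta)}\le(1-\theta)\ip{\lambda}{P_t(x)}+\theta\ip{\lambda'}{P_t(x')}+\theta(1-\theta)\sigma\|\lambda'-\lambda\|\,\|x'-x\|.
\]
The quadratic part of \eqref{eq:quad} lies below its chord by $\theta(1-\theta)\frac\sigma2(\Lambda\|x'-x\|^2+\|\lambda'-\lambda\|^2/\Lambda)$, which is at least the last term above.

\section{Minimax Optimality of the Augmented Lagrangian Methods}\label{sec:analysis}
\subsection{Properties of Augmentation}
We first show that joint convexity can always be obtained at the cost of the martingale violation.

\begin{lemma}\label{lem:ideal}
For every benchmark, every $V\ge0$ and every $\Lambda\ge1$, there is an augmentation with allowance $V$ and cost $\Lambda\cM(V)$.
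\end{lemma}
\begin{proof}
Fix a history $H=(g_0,\ldots,g_{t-1})$ that occurs in $\cS$. A \emph{continuation} of $H$ consists of the following objects on a finite probability space: a random pair $(g,u)\in\cS$ whose first $t$ functions are $H$; a random vector $\mu\in\cK$; and a filtration $\cF_t\subseteq\cdots\subseteq\cF_{T-1}$ to which $(g_s)_{s\ge t}$ is adapted. With $m_s=\E[u\,|\,\cF_s]$, define
\[
\widetilde A_t(x,\lambda):=V\|\lambda\|_1-\sup\Big\{\E\sum_{s\ge t}\ip{\mu}{g_s(m_s)}:\ \E u=x,\ \E\mu=\lambda\Big\}.
\]
The supremum is over continuations of $H$, with $\sup\emptyset=-\infty$. Note that $\widetilde A_t\ge-\Lambda T$.

Two continuations can be mixed by tossing a coin and including its outcome in $\cF_t$. This leaves each $m_s$ unchanged on each branch, and it averages both the means and the objective values. Since $\|\lambda\|_1$ is linear on $\cK$, the function $\widetilde A_t$ is convex.

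For $t=0$, a continuation is a scheme together with $\mu$, and
\[
\E\sum_{s}\ip{\mu}{g_s(m_s)}-V\,\E\|\mu\|_1\le\Lambda\,\E[\Vio(m)-V]_+\le\Lambda\cM(V).
\]
This gives (i).

Next, take a continuation of $(H,g_t)$ with means $(x,\lambda)$, and let $\cF_t$ be trivial. We obtain a continuation of $H$ with $m_t=x$, whose objective value exceeds the former by $\ip{\lambda}{g_t(x)}$. This gives (ii). For $t=T$, the deterministic continuation $(g,u,\lambda)$ gives (iii).

Finally, let $A_t$ be the lower semicontinuous hull of $\widetilde A_t$. Taking this hull preserves convexity and order, does not increase the function, and commutes with adding a continuous function. Hence (i)--(iii) hold for $A_t$.
\end{proof}

\subsection{Performance Analysis}
The next lemma bounds the performance of the method for any augmentation.

\begin{lemma}\label{lem:upper}
Run Algorithm \ref{alg} with an augmentation of allowance $V$ and cost $\kappa$. On every instance and for every $\theta\in[0,\Lambda]$,
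\begin{equation}\label{eq:upper}
\Reg+\theta(\Vio(x)-V)\le\kappa+(1+\theta)\big(7+18\log(1+\theta)\big)\sqrt{\ell T}.
\end{equation}
In particular,
\begin{equation}\label{eq:two}
\Reg\le\kappa+7\sqrt{\ell T},\qquad
\Vio(x)\le V+\frac{\kappa+2T}{\Lambda}+\big(14+36\log(1+\Lambda)\big)\sqrt{\ell T}.
\end{equation}
\end{lemma}
\begin{proof}
Up to a constant, the objective of \eqref{eq:step} is
\[
\Phi_k(x,\lambda):=\sum_{s<t_k}\big[F_s(x)-f_s(x_s)-\ip{\lambda}{g_s(x_s)}\big]+A_{t_k}(x,\lambda)+\alpha\rho(x,\lambda)+k\beta r .
\]
For $0\le k\le N$, let $z_k=(w_k,\lambda_k)$ be the minimizer used by the algorithm, or any minimizer if the algorithm does not compute one. Put
\[
W_k:=\Phi_k(z_k),\qquad r_k:=1+\|\lambda_k\|_1,\qquad d_k:=\|w_{k+1}-w_k\|,
\]
so that $d_{-1}=0$. Let $D_k:=\rho(z_{k+1})-\rho(z_k)-\ip{\nabla\rho(z_k)}{z_{k+1}-z_k}$. Since $\Phi_k-\alpha\rho$ is jointly convex, the optimality of $z_k$ gives
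\begin{equation}\label{eq:opt}
\Phi_k(z_{k+1})\ge W_k+\alpha D_k .
\end{equation}
By condition (ii) and the Lipschitz bounds, for every $(x,\lambda)$,
\begin{align*}
\Phi_{k+1}(x,\lambda)&\ge\Phi_k(x,\lambda)+\beta r+\sum_{t_k\le s<t_{k+1}}\big[F_s(x)-F_s(x_s)+\ip{\lambda}{g_s(x)-g_s(x_s)}\big]\\
&\ge\Phi_k(x,\lambda)+r\big(\beta-\ell\|x-w_{k-1}\|\big).
\end{align*}
Since $\beta=3\ell^2/\alpha$, we have $\ell y\le\beta+\alpha y^2/12$ for all real $y$. Evaluating at $z_{k+1}$ and using \eqref{eq:opt}, we obtain
\begin{equation}\label{eq:rec}
W_{k+1}\ge W_k+\alpha D_k-\frac{\alpha}{12}\,r_{k+1}(d_k+d_{k-1})^2 .
\end{equation}

Lemma \ref{lem:bregman} provides numbers $h_k\ge0$ such that
\[
D_k\ge\tfrac12r_{k+1}d_k^2+2h_k,\qquad r_{k+1}\le2r_k+2h_k .
\]
As $d_{k-1}\le2$, the second inequality gives $r_{k+1}d_{k-1}^2\le2r_kd_{k-1}^2+8h_k$. Therefore
\[
\sum_{k=0}^{N-1}r_{k+1}(d_k+d_{k-1})^2\le\sum_{k=0}^{N-1}\big(6r_{k+1}d_k^2+16h_k\big)\le12\sum_{k=0}^{N-1}D_k .
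\]
Summing \eqref{eq:rec} now yields $W_N\ge W_0$. Moreover, $W_0\ge-\kappa$ by (i) and $\rho\ge0$.

Let $i$ attain the maximum in $\Vio(x)$, and let $e_i$ be the $i$th unit vector. By (iii), $F_s\le f_s$ and $\|u\|\le1$,
\[
-\kappa\le\Phi_N(u,\theta e_i)\le-\Reg-\theta(\Vio(x)-V)+(1+\theta)\big(\alpha+18\alpha\log(1+\theta)+N\beta\big).
\]
Since $N\le2T/\ell$, we have $N\beta\le6\sqrt{\ell T}$, and \eqref{eq:upper} follows. For \eqref{eq:two}, take $\theta=0$ and $\theta=\Lambda$, and use $\Reg\ge-2T$ and $1+\Lambda\le2\Lambda$.
\end{proof}

For the converse, we turn a scheme into losses under which the player can do no better than follow the martingale.

\begin{lemma}\label{lem:lower}
Fix a scheme and a player, who may randomize and may see $f_t$ and $g_t$ before choosing $x_t$. There is an instance with linear losses on which the player's expected value of $\Reg+[\Vio(x)-V]_+$ is at least $\E[\Vio(m)-V]_+$.
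\end{lemma}
\begin{proof}
If $\Vio(m)>V$, let $\mu=e_i$ for an index $i$ attaining $\Vio(m)$. Otherwise let $\mu=0$. Put $\mu_t:=\E[\mu\,|\,\cF_t]$, so that $\mu_t\ge0$ and $\|\mu_t\|_1\le1$.

A convex $1$-Lipschitz function on $\cC$ has a convex $1$-Lipschitz extension to $\R^d$. We can therefore choose $\cF_t$-measurable subgradients $v_t^{(i)}$ of $g_t^{(i)}$ at $m_t$ with $\|v_t^{(i)}\|\le1$. Define
\[
f_t(x):=-\sum_{i=1}^p\mu_t^{(i)}\ip{v_t^{(i)}}{x}.
\]
This loss is linear, $1$-Lipschitz and $\cF_t$-measurable. By the subgradient inequality,
\begin{equation}\label{eq:flat}
f_t(x_t)+\ip{\mu_t}{g_t(x_t)}\ge f_t(m_t)+\ip{\mu_t}{g_t(m_t)} .
\end{equation}

Condition on the player's internal randomness, which is independent of the scheme. Then $x_t$ is $\cF_t$-measurable, so $\mu_t$ may be replaced by $\mu$ on both sides of \eqref{eq:flat} after taking expectations. By linearity, $\E f_t(m_t)=\E f_t(u)$. Summing over $t$ and subtracting $V\E\|\mu\|_1$, we get
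\[
\E\Big[\Reg+\Big\langle\mu,\sum_tg_t(x_t)-V\mathbf1\Big\rangle\Big]\ge\E\Big\langle\mu,\sum_tg_t(m_t)-V\mathbf1\Big\rangle=\E[\Vio(m)-V]_+ .
\]
The inner product on the left is at most $[\Vio(x)-V]_+$. After averaging over the player's randomness, one of the finitely many outcomes of the scheme is the required instance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The lower bound is Lemma \ref{lem:lower}. For the upper bound, use Lemma \ref{lem:ideal} with $\Lambda=1$, apply \eqref{eq:upper} with $\theta=0$ and $\theta=1$, and note that $14+36\log2<39$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:separate}]
Replace the $p$ constraints by the functions $\mathbf 1\{t\in I\}\,g_t^{(i)}$, indexed by the pairs $(i,I)$ with $I\in\cI$. In each round they carry the same information as $g_t$, and their violation is $\Vio_\cI$. Let $\cM(\cdot)$ refer to this enlarged system, so that $\cM(0)=\cM_\cI\le T$. The lower bound is Lemma \ref{lem:lower} with $V=0$.

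For the upper bound we show that $\cM(V)$ decays exponentially, by the classical argument for increasing processes with bounded potential \cite{Ga1973}. Fix a scheme. Let $a_t$ and $b_t$ be the maxima of $\sum_{s\in I}g_s^{(i)}(m_s)$ over all $i$ and over all $I\in\cI$ contained in $\{0,\ldots,t\}$ and in $\{t,\ldots,T-1\}$, respectively. Put $a_{-1}:=0$ and $a:=a_{T-1}=\Vio_\cI(m)$. The process $(a_t)$ is adapted and nondecreasing, and splitting $I$ at $t$ gives $a\le a_{t-1}+b_t$.

Conditioning on an atom of $\cF_t$ produces another scheme, with the same $m_s$ for $s\ge t$. Hence $\E[b_t\,|\,\cF_t]\le\cM_\cI$. On the event $\{a>V\}$, let $\nu$ be the first $t$ with $a_t>V$. Then $\{\nu=t\}\in\cF_t$, and
\[
\varphi(V):=\E[a-V]_+\le\sum_t\E\big[b_t\mathbf 1\{\nu=t\}\big]\le\cM_\cI\,\Prob(a>V).
\]
The function $\varphi$ is Lipschitz, with $\varphi'(V)=-\Prob(a>V)$ almost everywhere and $\varphi(0)\le\cM_\cI$. Thus $\varphi(V)\le\cM_\cI e^{-V/\cM_\cI}$ if $\cM_\cI>0$, and $\varphi=0$ otherwise.

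In both cases $V=2\cM_\cI\log T$ gives $\cM(V)\le1/T$. For $\Lambda=T$, Lemma \ref{lem:ideal} provides an augmentation of cost at most $1$, and \eqref{eq:two} gives the claim.
\end{proof}

\section{Attainable Benchmarks}\label{sec:attain}
\subsection{A Splicing Criterion}
We now replace the martingales by a deterministic test. For a constraint sequence $g$ that occurs in $\cS$, the comparators that remain possible after $t$ rounds form the set
\[
U_t(g):=\{u:(g',u)\in\cS\ \text{for some }g'\text{ with }g'_s=g_s\text{ for all }s<t\}.
\]
A \textit{splice} plays, throughout each block $B_j$, one comparator that is still possible at the end of that block. The worst violation of a splice is
\begin{equation}\label{eq:Delta}
\Delta_n:=\sup_g\max_i\bigg[\sum_{j=1}^n\ \sup_{u\in U_{s_j}(g)}\ \sum_{t\in B_j}g_t^{(i)}(u)\bigg]_+ .
\end{equation}

\begin{lemma}\label{lem:splice}
For $1\le n\le T$, the number $\Delta_n$ is the least total of an $n$-block budget rule, and
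\begin{equation}\label{eq:sandwich}
2T\Big(\frac{\Delta_n}{4T}\Big)^{n}\le\cM(0)\le\Delta_n+\frac{2T}{\sqrt n}.
\end{equation}
\end{lemma}
\begin{proof}
The inner suprema in \eqref{eq:Delta} depend only on $(g_t)_{t<s_j}$, and they form a budget rule with total $\Delta_n$. Conversely, take any budget rule and any $u\in U_{s_j}(g)$, witnessed by $g'$. Then $\sum_{t\in B_j}g_t(u)\le c_j(g')=c_j(g)$. Hence the total of the rule is at least $\Delta_n$.

For the upper bound in \eqref{eq:sandwich}, fix a scheme, and put $y_j:=m_{s_j-1}$ for $j\ge1$ and $y_0:=0$. The functions $(g_t)_{t<s_j}$ are $\cF_{s_j-1}$-measurable, so $y_j$ is a convex combination of points of $U_{s_j}(g)$. By convexity and the Lipschitz bound,
\[
[\Vio(m)]_+\le\Delta_n+\sum_{j=1}^n\sum_{t\in B_j}\|m_t-y_j\| .
\]
By orthogonality of martingale increments, for $t\in B_j$ we have
\[
\E\|m_t-y_j\|^2\le q_j:=\E\|y_j\|^2-\E\|y_{j-1}\|^2,
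\]
and $\sum_jq_j\le1$. Each block has at most $2T/n$ rounds. So the expectation of the double sum is at most $(2T/n)\sum_j\sqrt{q_j}\le2T/\sqrt n$.

For the lower bound, consider a splice with positive violation. It is given by a sequence $g$, an index $i$, and pairs $(g^j,u_j)\in\cS$ such that $g^j$ agrees with $g$ before time $s_j$ and
\[
\sum_{j=1}^n\sum_{t\in B_j}g_t^{(i)}(u_j)=4\varepsilon T,\qquad 0<\varepsilon\le\tfrac14 .
\]
Note that $g^n=g$. Let $J\in\{1,\ldots,n\}$ be random, with $\Prob(J\ge j)=\varepsilon^{j-1}$. Take the random pair $(g^J,u_J)$, and for $t\in B_j$ let $\cF_t$ be generated by $\min\{J,j\}$. This is a scheme, because $g^J_t=g_t$ on the atom $\{J\ge j\}$, while the other atoms determine $J$.

Given $J\ge j$, we have $J=j$ with probability at least $1-\varepsilon$. Hence $\|m_t-u_j\|\le2\varepsilon$ on that atom, for every $t\in B_j$. On the event $\{J=n\}$ it follows that $\Vio(m)\ge4\varepsilon T-2\varepsilon T$. This event has probability $\varepsilon^{n-1}$, so $\cM(0)\ge2T\varepsilon^n$. Taking the supremum over splices completes the proof.
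\end{proof}

Consider now a benchmark $\cS_T$ for each horizon $T$, with delays $\tau_T=o(T)$. The set $\cC$, the dimension and the number of constraints may depend on $T$. We call $(\cS_T)$ \textit{attainable} if there are players with $\E\Reg\le o(T)$ and $\E[\Vio(x)]_+=o(T)$, uniformly over instances.

\begin{theorem}\label{th:splice}
The following statements are equivalent.
\begin{itemize}
\item[(a)] The benchmark $(\cS_T)$ is attainable.
\item[(b)] $\cM(0)=o(T)$.
\item[(c)] For every fixed $n$, we have $\Delta_n=o(T)$.
\item[(d)] There are $n_T\to\infty$ and $n_T$-block budget rules with total $o(T)$.
\end{itemize}
If these statements hold and $p$ is bounded, then Algorithm \ref{alg} with the quadratic augmentation \eqref{eq:quad} attains the benchmark.
\end{theorem}
\begin{proof}
The lower bound of Theorem \ref{th:main} shows that (a) implies (b). Assume (b). Apply Lemma \ref{lem:ideal} and \eqref{eq:two} with $V=0$ and
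\[
\Lambda=\max\Big\{1,\ \sqrt{T/\big(\cM(0)+\sqrt{\ell T}\big)}\Big\}.
\]
Then $\Lambda\to\infty$ and $\Lambda(\cM(0)+\sqrt{\ell T})=o(T)$. Both bounds in \eqref{eq:two} are therefore $o(T)$, which is (a).

The left inequality in \eqref{eq:sandwich} shows that (b) implies (c). If (c) holds, then $\Delta_{n_T}=o(T)$ for some sequence $n_T\le T$ that tends to infinity slowly enough. By Lemma \ref{lem:splice}, this is (d). If (d) holds, then $\Delta_{n_T}=o(T)$, and the right inequality in \eqref{eq:sandwich} gives (b).

Finally, under (d) with bounded $p$, the augmentation \eqref{eq:quad} has allowance $o(T)$ and cost $\sigma\Lambda$ with $\sigma=o(T)$. The first paragraph of the proof then applies with $\sigma$ in place of $\cM(0)$.
\end{proof}

The implication from (d) to (a) extends the positive results for windows \cite{LDPSM2019} and is analogous to those for prescribed spending plans \cite{SCMGK2025}. The main point is the converse. Whenever any algorithm attains a benchmark, the comparators of that benchmark already obey causal budgets on short windows.

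\subsection{Invariant Benchmarks}
Let $\cC$ and $p$ be fixed. We call $(\cS_T)$ \textit{dilation-invariant} if $(g,u)\in\cS_T$ implies $(g^{[k]},u)\in\cS_{kT}$ for every integer $k\ge1$, where $g^{[k]}$ repeats each function $k$ times in a row. We call it \textit{permutation-invariant} if membership in $\cS_T$ does not depend on the order of $g_0,\ldots,g_{T-1}$.

For a family $\cG$ of constraint functions, let $\cS_T^*(\cG)$ and $\cS_T^\#(\cG)$ be the round-wise and long-term benchmarks restricted to sequences in $\cG^T$. Both have the two invariance properties.

\begin{theorem}\label{th:dichotomy}
For a dilation-invariant benchmark, exactly one of the following holds.
\begin{itemize}
\item[(I)] For every $T$ there is a $T$-block budget rule with total $0$. In this case Algorithm \ref{alg} with the linear augmentation and $\Lambda=T$ has $\Reg\le7\sqrt{\ell T}$ and $\Vio(x)\le\cO(\sqrt{\ell T}\log(1+T))$.
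\item[(II)] There are $n\ge1$ and $\gamma>0$ such that $\Val(0)\ge\cM(0)\ge\gamma T$ for every multiple $T$ of $n$.
\end{itemize}
Moreover, let $\cG$ be any family of constraint functions, each of which has a feasible point in $\cC$. Let $(\cS_T)$ be dilation- and permutation-invariant, with $\cS_T^*(\cG)\subseteq\cS_T\subseteq\cG^T\times\cC$ for all $T$. If $\cS_n\ne\cS_n^*(\cG)$ for some $n$, then (II) holds.
\end{theorem}
\begin{proof}
In case (I), the bounds follow from \eqref{eq:two} with $\kappa=V=0$. Also, every scheme satisfies $g_t(m_t)\le c_{t+1}(g)$ by Jensen's inequality. Hence $\cM(0)=0$, and (II) fails.

If (I) fails, then by Lemma \ref{lem:splice} there is a horizon $n$ at which $\Delta_n=\delta n$ with $\delta>0$. Dilating all sequences that define a splice shows that $\Delta_n\ge\delta T$ at every horizon $T=kn$. By \eqref{eq:sandwich} and Theorem \ref{th:main}, (II) holds with $\gamma=2(\delta/4)^n$.

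For the last claim, take $(g,u)\in\cS_n\setminus\cS_n^*(\cG)$. After a permutation we may assume that $u$ violates $g_0$. On the segment from a feasible point of $g_0$ to $u$, let $v$ be the last point with $g_0(v)\le0$. Some component $g_0^{(i)}$ is positive at points between $v$ and $u$ that are arbitrarily close to $v$. By continuity $g_0^{(i)}(v)=0$, and then $g_0^{(i)}(u)>0$ by convexity.

Let $g'=(g_0,\ldots,g_0)$ be the constant sequence of length $n$. We have $(g',v)\in\cS_n^*(\cG)\subseteq\cS_n$, so $v\in U_t(g')$ for every $t$. We also have $u\in U_1(g')$, since $g$ and $g'$ agree in round $0$. The splice $(u,v,\ldots,v)$ gives $\Delta_n\ge g_0^{(i)}(u)>0$. Thus (I) fails.
\end{proof}

Theorem \ref{th:dichotomy} answers the question behind \cite[Remark 1]{LXZ2022}. The round-wise benchmark cannot be improved by a rule that ignores the time scale and the order of the rounds. In particular, $\cS^\#(\cG)$ is attainable only when it coincides with $\cS^*(\cG)$. Neither a common Slater point nor curvature of the constraints changes this conclusion.

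\section{Examples}\label{sec:examples}
We evaluate the minimax value against the long-term benchmark in two resource allocation problems. In both, $p=1$ and $T$ is even.

\subsection{Resource Allocation with an Unknown Supply}
Let $\cC=[0,1]$ and $g_t(x)=x-b_t$, with arbitrary supplies $b_t\in[0,1]$. This is the simplest additively perturbed constraint, a type used in the experiments of \cite{LXZ2022}. The long-term comparators are the points $u\le\bar b:=\frac1T\sum_tb_t$. Theorem \ref{th:dichotomy} shows that the rate is linear. Formula \eqref{eq:M} places its constant between $0.0625$ and $0.0681$.

\begin{proposition}
For this benchmark, $T/16\le\cM(0)\le(T+1)/(6\sqrt6)$.
\end{proposition}
\begin{proof}
Let $b_t=0$ in the first half. At time $T/2$, reveal a fair coin that sets all remaining supplies to $0$ or all to $1$, and let $u=\bar b$. Then $m_t=1/4$ in the first half, and $\Vio(m)=T/8$ with probability $1/2$. This proves the lower bound.

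For any scheme, let $\mu$ be the indicator of $\{\Vio(m)>0\}$, and put $\mu_t:=\E[\mu\,|\,\cF_t]$ and $\bar\mu:=\frac1T\sum_t\mu_t$. Since $\E[\mu m_t]=\E[\mu_tu]\le\E[\mu_t\bar b]$,
\[
\E[\Vio(m)]_+\le\sum_t\E[b_t(\bar\mu-\mu_t)].
\]
We have $\E[\bar\mu-\mu_t\,|\,\cF_t]=-Y_t/T$, where $Y_t:=\sum_{s=1}^ts(\mu_s-\mu_{s-1})$ has mean zero. Hence the right side is at most $\frac1{2T}\sum_t(\E Y_t^2)^{1/2}$. Here $\E Y_t^2=\sum_{s=1}^ts^2q_s$, where $q_s:=\E(\mu_s-\mu_{s-1})^2$ and $\sum_sq_s\le1/4$.

Let $\omega(y):=\min\{3y/2,1\}^3$. Direct integration gives $\int_0^1\omega=1/2$, and $y^2\int_y^1\omega^{-1}\le4/27$ for $0<y\le1$. Put $\omega_t:=\omega((t+1)/T)$. Since $\omega$ is nondecreasing,
\[
\sum_t\omega_t\le\frac T2+1,\qquad
\sum_t\frac{\E Y_t^2}{\omega_t}=\sum_sq_s\,s^2\sum_{t\ge s}\frac1{\omega_t}\le\frac{T^3}{27}.
\]
The Cauchy--Schwarz inequality now gives $\E[\Vio(m)]_+\le\sqrt{T(T+2)}/(6\sqrt6)$.
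\end{proof}

A benchmark that uses the order of the rounds can improve on the round-wise one in this problem. Put $\bar u_{-1}=1$, and let $\bar u_t$ be the largest number not exceeding $\bar u_{t-1}$ with $\sum_{s=0}^t(\bar u_s-b_s)\le0$. The comparator set $[0,\bar u_{T-1}]$ obeys the causal budgets $\bar u_t-b_t$, so it is attained with the bounds of case (I). It always contains the round-wise set. For $b=(\frac12,1,0,\frac12)$ it equals $[0,\frac12]$, while the round-wise set is $\{0\}$.

\subsection{Resource Allocation with a Known Average}
Let $\cC$ be the unit ball of $\R^d$ with $d\ge2$, and fix $a\in\R^d$ and $\Gamma$ with $\|a\|\le1/2$ and $0\le\Gamma\le T/4$. Allow all affine constraint sequences with
\[
\sum_tg_t(x)=T\ip ax,\qquad \Big\|\sum_{s<t}(\nabla g_s-a)\Big\|\le\Gamma\quad\text{for all }t.
\]
The long-term comparators form the set $X=\{u\in\cC:\ip au\le0\}$. Here a quadratic augmentation is optimal, including the leading constant.

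\begin{proposition}
For this benchmark, $\Gamma/2\le\Val(0)\le\Gamma/2+39\sqrt{\ell T}$.
\end{proposition}
\begin{proof}
Let $v$ be a unit vector orthogonal to $a$. Take linear constraints with gradient $a+(2\Gamma/T)v$ in the first half and $a-(2\Gamma/T)v$ in the second. Let $u=\pm v$, with a fair sign revealed at time $T/2$. Then $\Vio(m)=\mp\Gamma$, so $\cM(0)\ge\Gamma/2$.

For the upper bound take $\Lambda=1$. Let $A_t=+\infty$ for $x\notin X$, and otherwise
\[
A_t(x,\lambda):=\lambda\sum_{s<t}\big(g_s(x)-\ip ax\big)+\frac\Gamma4(\|x\|^2-1)+\Gamma(\lambda^2-\lambda).
\]
Its part of degree two is at least $\Gamma(\|x\|/2-|\lambda|)^2$, so $A_t$ is convex. Condition (ii) holds because $\ip ax\le0$ on $X$. Also $A_0\ge-\Gamma/2$, and $A_T\le0$ on $X\times[0,1]$. Lemma \ref{lem:upper} with $\theta\in\{0,1\}$ gives the claim.
\end{proof}

\section{Conclusion}\label{sec:conclude}
For every benchmark of fixed comparators determined by the constraints, we have identified the minimax value of time-varying constrained OCO up to an additive $\cO(\sqrt{(\tau+1)T})$ term. A jointly minimized augmented Lagrangian achieves this value. The attainable benchmarks are exactly those that pass the splicing test, and the round-wise benchmark is maximal among the attainable invariant ones.

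The results have two limits. First, the augmentation of Lemma \ref{lem:ideal} is defined by an extremal problem, and we make no claim that it can be computed efficiently. Second, the lower bounds use linear losses built from constraint subgradients, so larger benchmarks may be attainable for restricted loss classes. Extensions to such classes, to moving comparators and to bandit feedback are not treated here.

\appendix[A Lemma on the Proximal Term]
\begin{lemma}\label{lem:bregman}
Let $z=(x,\lambda)$ and $z'=(x',\lambda')$ belong to $\cC\times\cK$, with $r$ and $r'$ as in \eqref{eq:rho}. Put $h:=r'\log(r'/r)-r'+r$. Then $h\ge0$, $r'\le2r+2h$, and
\[
\rho(z')-\rho(z)-\ip{\nabla\rho(z)}{z'-z}\ge\tfrac12r'\|x'-x\|^2+2h .
\]
\end{lemma}
\begin{proof}
Write $\delta=r'-r$ and $e=\|x'-x\|\le2$. Taylor's formula for $r\log r$ gives $h\ge\delta^2/(2\max\{r,r'\})$. If $r'>2r$, then $h\ge\delta^2/(2r')\ge(r'-2r)/2$. This proves the first two claims.

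Since $r$ is affine in $\lambda$, the left side of the last claim equals
\[
r'e^2+2\delta\ip{x}{x'-x}+18h .
\]
It therefore suffices to show that $2|\delta|e\le\frac12r'e^2+16h$. If $r'\ge r/2$, then $\delta^2/r'\le4h$, and so
\[
2|\delta|e\le\tfrac12r'e^2+2\delta^2/r'\le\tfrac12r'e^2+8h .
\]
If $r'<r/2$, then $h\ge\delta^2/(2r)\ge|\delta|/4$, and so $2|\delta|e\le4|\delta|\le16h$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Zi2003} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{MJY2012} M. Mahdavi, R. Jin, and T. Yang, ``Trading regret for efficiency: online convex optimization with long term constraints,'' \emph{J. Mach. Learn. Res.}, vol. 13, pp. 2503--2528, 2012.
\bibitem{NY2017} M. J. Neely and H. Yu, ``Online convex optimization with time-varying constraints,'' arXiv:1702.04783, 2017.
\bibitem{LXZ2022} H. Liu, X. Xiao, and L. Zhang, ``Augmented Lagrangian methods for time-varying constrained online convex optimization,'' arXiv:2205.09571, 2022.
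\bibitem{CZP2021} X. Cao, J. Zhang, and H. V. Poor, ``Constrained online convex optimization with feedback delays,'' \emph{IEEE Trans. Automat. Control}, vol. 66, no. 11, pp. 5049--5064, 2021.
\bibitem{SV2024} A. Sinha and R. Vaze, ``Optimal algorithms for online convex optimization with adversarial constraints,'' in \emph{Proc. NeurIPS}, 2024.
\bibitem{YLL2026} K. Yu, J. Lee, and D. Lee, ``Constrained online convex optimization without Slater's condition,'' arXiv:2606.31480, 2026.
\bibitem{MTY2009} S. Mannor, J. N. Tsitsiklis, and J. Y. Yu, ``Online learning with sample path constraints,'' \emph{J. Mach. Learn. Res.}, vol. 10, pp. 569--590, 2009.
\bibitem{LDPSM2019} N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, and P. Mertikopoulos, ``Cautious regret minimization: online optimization with long-term budget constraints,'' in \emph{Proc. ICML}, 2019.
\bibitem{VILT2019} V. Valls, G. Iosifidis, D. J. Leith, and L. Tassiulas, ``Online convex optimization with perturbed constraints,'' arXiv:1906.00049, 2019.
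\bibitem{SCMGK2025} F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti, and C. Kroer, ``No-regret learning under adversarial resource constraints: a spending plan is all you need!'' preprint, 2025.
\bibitem{BLMSX2025} M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue, ``A new benchmark for online learning with budget-balancing constraints,'' preprint, 2025.
\bibitem{BLMSX2026} M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue, ``Optimally pacing budget spending and learning,'' arXiv:2610.11074, 2026.
\bibitem{CCMRG2022} M. Castiglioni, A. Celli, A. Marchesi, G. Romano, and N. Gatti, ``A unifying framework for online optimization with long-term constraints,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{Ro1976} R. T. Rockafellar, ``Augmented Lagrangians and applications of the proximal point algorithm in convex programming,'' \emph{Math. Oper. Res.}, vol. 1, no. 2, pp. 97--116, 1976.
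\bibitem{AABR2009} J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin, ``A stochastic view of optimal regret through minimax duality,'' in \emph{Proc. COLT}, 2009.
\bibitem{SST2011} N. Srebro, K. Sridharan, and A. Tewari, ``On the universality of online mirror descent,'' in \emph{Proc. NIPS}, 2011.
\bibitem{FRS2018} D. J. Foster, A. Rakhlin, and K. Sridharan, ``Online learning: sufficient statistics and the Burkholder method,'' in \emph{Proc. COLT}, 2018.
\bibitem{AM1995} R. J. Aumann and M. Maschler, \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem{De2006} F. Delbaen, ``The structure of m-stable sets and in particular of the set of risk neutral measures,'' in \emph{S\'eminaire de Probabilit\'es XXXIX}. Springer, 2006.
\bibitem{WO2002} M. J. Weinberger and E. Ordentlich, ``On delayed prediction of individual sequences,'' \emph{IEEE Trans. Inform. Theory}, vol. 48, no. 7, pp. 1959--1976, 2002.
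\bibitem{SMS2025} D. Sarkar, S. Mukhopadhyay, and A. Sinha, ``Online learning for approximately-convex functions with long-term adversarial constraints,'' preprint, 2025.
\bibitem{Ga1973} A. M. Garsia, \emph{Martingale Inequalities: Seminar Notes on Recent Progress}. W. A. Benjamin, 1973.
\end{thebibliography}

\end{document}
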